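# Signs Before Crowds: Oblivious Edge-Confluent Routing in Undirected Networks, Given 30-Edge-Connectivity or Three Header Bits

Claude

*Autonomous unpublished manuscript*

## Abstract

Traffic bound for a destination is *edge-confluent* if everything that enters a node on one edge leaves it on one edge. Such traffic can be steered by forwarding tables that read only the destination and the incoming edge. We ask whether good tables can be chosen before the demands are known.

Our main result says that they can, in every 30-edge-connected undirected network with unit capacities. In polynomial time we draw random tables from the network alone. For every fixed multicommodity demand, their congestion is, with high probability, within a polylogarithmic factor of that of the best single-path routing for this demand. The same holds in every connected undirected network with unit capacities if packets carry three rewritable bits. The routes may revisit nodes, and the exponent of the logarithm is very large. For networks with $m$ edges and edge-connectivity at least a suitable multiple of $\log^7 m$, the factor is $O(\log^{10} m)$.

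Reading the incoming edge is essential. Tables that ignore it can lose a factor of $\Omega(\sqrt n)$ on $n$ nodes, even with a constant number of header bits.

## 1 Introduction

Two situations motivate this paper. *Scenario 1:* An architect has to mount the exit signs in a convention center. The signs go up once, and nobody can say which halls will be full on the day of the alarm. *Scenario 2:* An operator loads forwarding tables into the routers of a network. A router sees where a packet is going and which link delivered it, and the traffic changes much faster than the tables do.

In both situations, routes to a common destination have to stay together once they have merged. They also have to be fixed before the demand is known.

Each requirement has its own theory. Chen, Rajaraman and Sundaram [8] began the study of the first, under the name of *confluent flows*. Their algorithms start from a flow computed for the given demand. The second is the subject of *oblivious routing*, where Räcke [21] showed that ignorance of the demand costs only a polylogarithmic factor in undirected networks. His routes depend on the source, so packets that share an edge and a destination may later separate.

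The closing section of [8] asks whether confluent flows can be found with limited information. It also defines edge-confluence, in which flows must merge when they share an edge rather than a node, and asks how the two notions are related. We show that in the oblivious setting the two notions behave very differently.

**Our results.** All networks are undirected and connected, with unit capacities, $n$ nodes and $m$ edges. Each guarantee holds with high probability for any demand that is fixed independently of our random choices.

- Every 30-edge-connected network has an oblivious edge-confluent routing whose congestion is within a factor $\mathrm{polylog}(m)$ of that of the best single-path routing. There may be any number of destinations, and the total demand to a destination is not restricted (Section 5).
- Every network has such a routing if packets carry a rewritable tag with six values (Section 5).
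- If the edge-connectivity is at least a suitable multiple of $\log^7 m$, then the factor is $O(\log^{10}m)$, without tags (Section 3).
- Oblivious node-confluent routing with $c$ tag values loses a factor $\Omega(\sqrt n/c)$, even in 30-edge-connected networks. This is an easy adaptation of a known example (Section 2).

The proof has two parts. In a highly connected network we build edge-disjoint paths, called tunnels, on which every packet reaches its destination after polylogarithmically many random decisions. Independent rounding, as in [8], makes these decisions confluent. The harder part, in Section 4, is to simulate a highly connected network inside one of constant connectivity. No edge may be shared in this simulation, since two routes that share an edge in the same direction can never be separated.

**Related work.** For one commodity and known demands, Chen et al. [7] round a splittable flow to a confluent one with logarithmic loss. Shepherd, Vetta and Wilfong [26] treat nonuniform capacities. The multicommodity theorem of [8] needs known demands, and assumes that each commodity fits on a single edge.

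Under that last assumption, the random spanning trees of [22, 1] already give an oblivious routing. The difficulty lies in destinations that receive traffic over many edges, as in the multi-sink problem of [8].

Chiesa, Rétvári and Schapira [9] introduced destination-based oblivious routing. They proved an $\Omega(n)$ lower bound for acyclic splitting ratios in capacitated networks. Räcke and Schmid [23] obtain a polylogarithmic ratio with tables far smaller than ours, but their headers record the source and the packet's progress. We know of no earlier polylogarithmic guarantee for tables that read only the destination, the incoming edge and a constant number of bits. Randomness is needed, since no fixed system of single paths serves all demands well on the hypercube [13].

We use several ideas from the study of disjoint paths. Splitting a highly connected graph at random, and playing one round of the cut-matching game [15] in each piece, is due to Rao and Zhou [24]. Our partition into sets of small boundary follows Chuzhoy [11], and a related splitting with constant congestion appears in [4]. The two cases in Lemma 4.3 come from Reed and Wood [25]. That constant edge-connectivity lets paths cross is known from immersion theory [10], and our hubs are rooted versions of Liu's thorns [17].

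## 2 Preliminaries

Networks may have parallel edges, which the tables can tell apart. Each edge gives two opposite *arcs*. We write $\delta(U)$ for the number of edges leaving a node set $U$, and $\delta_J(U)$ when counting in a graph $J$.

Throughout, $m$ refers to the input network. By *whp* we mean with probability at least $1-m^{-c_0}$, for any prescribed constant $c_0$. Hidden constant factors may depend on $c_0$.

**Definition 2.1** *A* routing to $t$ *gives each node $s\ne t$ a walk from $s$ that ends on first reaching $t$. It is* edge-confluent *if there is a map $\mathrm{next}_t$ such that, in all these walks, every arc $a$ but the last is followed by $\mathrm{next}_t(a)$. It is* node-confluent *if all the walks leave any given node on the same arc.*

To prove edge-confluence, it suffices to show that an arc determines the remainder of every walk that uses it. This property survives cutting the walks at their first visit to $t$, which we do tacitly.

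In a routing *with $c$ tags*, a packet also carries one of $c$ values. The source sets this value, and each table may read and rewrite it. Edge-confluent routing with $c$ tags is thus edge-confluent routing in the network with $c$ copies of every edge.

A *demand* assigns a value $d(s,t)\ge0$ to each ordered pair of distinct nodes. Given a routing to every destination, the *load* of an edge is the total demand that traverses it. The *congestion* is the largest load.

**Definition 2.2** *A demand is* $\lambda$-bounded *if every $d(s,t)\le\lambda$ and, for every $U$, the pairs separated by $U$ have total demand at most $\lambda\delta(U)$. A* scheme *is a randomized polynomial-time algorithm that reads only the network and outputs a routing to each destination. It is* $\rho$-competitive *if, for every $\lambda$-bounded demand, the congestion is at most $\rho\lambda$ whp.*

**Observation 1** *A demand that can be routed with one path per pair and congestion $\lambda$ is $\lambda$-bounded.*

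**Proof:** Each pair puts all its demand on some edge, and each pair separated by $U$ uses an edge leaving $U$. ■

A competitive scheme therefore competes with all single-path routings, confluent or not. If one of the whp events in our construction fails, the scheme may output arbitrary trees.

**A separation result.** We adapt the example of [2, 12]. Take a destination $t$, nodes $u_1,\dots,u_\kappa$ adjacent to $t$, and for each pair $\{i,j\}$ a node $v_{ij}$ adjacent to $u_i$ and $u_j$. With 15 copies of every edge, this network is 30-edge-connected and has $n=\Theta(\kappa^2)$ nodes.

Consider any random node-confluent routing to $t$ with $c$ tags. Let $X_i\le\kappa-1$ count the nodes $v_{ij}$ whose first step goes to $u_i$. Some $i$ has $E[X_i]\ge(\kappa-1)/2$, so $X_i\ge(\kappa-1)/4$ with probability at least $1/3$.

Put unit demand from $v_{ij}$ to $t$ for each $j\neq i$. Routing through the nodes $u_j$ is node-confluent and has congestion 1. But in the random routing $u_i$ uses at most $c$ outgoing arcs. Its congestion is therefore $\Omega(\sqrt n/c)$ with probability at least $1/3$.

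**Sampling cuts.** A $2j$-edge-connected graph has $j$ edge-disjoint spanning trees [20]. The next lemma is a form of Karger's sampling theorem [14], proved in Appendix A.

**Lemma 2.1** *There is an integer $\Lambda=O(\log m)$ with the following property. Let $J$ be a connected graph with at most $m$ edges. For each nonempty proper node set $U$, let $Z_U$ be a sum of independent variables in $[0,4]$, or of negatively correlated indicators. For any fixed spanning tree $T$, whp all $U$ satisfy*
$$|Z_U-E[Z_U]|\le E[Z_U]/2+\Lambda\,\delta_T(U).$$
*If $J$ is $k$-edge-connected with $k\ge2$, the last term may be replaced by $3\Lambda\delta_J(U)/k$.*

## 3 Edge-confluent routing for highly connected networks

In this section a node may hold several *sources*. Each source has its own walks and its own demands, and Definition 2.2 applies with each source placed at its node.

**Theorem 1** *There is an integer $k=O(\log^7m)$ such that every $k$-edge-connected network $H$ with at most $m$ edges has an $O(\log^{10}m)$-competitive edge-confluent scheme.*

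Section 3.1 shows that a Markov chain of small depth can be rounded independently. Section 3.2 builds the tunnels, and Section 3.3 runs a chain on them.

### 3.1 Rounding a layered chain

Consider a Markov chain with $N$ layers of states, in which every transition leads from one layer to the next and the last layer is final. Each state $v$ has a supply $\sigma(v)\ge0$ and a fractional load
$$f(v)=\sigma(v)+\sum_u f(u)p(u,v).$$
Let every nonfinal state independently choose one successor according to $p$. Let $X(v)$ be the total supply of the states that lead to $v$, including $v$ itself. This is the process analyzed in [8], and the next lemma is a short substitute for the moment calculation there.

**Lemma 3.1** *If all fractional loads are at most $f^*$ and $\theta=1/(4Nf^*)$, then $E[e^{\theta X(v)}]\le e^{2\theta f(v)}$.*

**Proof:** Let $A_i$ be the set of states that lead to $v$ in exactly $i$ steps. Put
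$$Y_i=\sigma(A_0)+\dots+\sigma(A_{i-1})+f(A_i),$$
so that $Y_0=f(v)$ and $Y_N=X(v)$.

Given $A_0,\dots,A_i$, the value $f(A_{i+1})$ is a sum of independent variables in $[0,f^*]$, with mean $f(A_i)-\sigma(A_i)$. Since $e^y-1\le y(1+y)$ on $[0,1]$, every $0<x\le2\theta$ satisfies
$$E[e^{xY_{i+1}}\mid A_0,\dots,A_i]\le e^{x(1+1/(2N))Y_i}.$$
Apply this $N$ times, starting from $x=\theta$. The multiplier stays below $2\theta$, because $(1+1/(2N))^N<2$. ■

### 3.2 Building the tunnels

We use Räcke's hierarchy [21], in the polynomial-time form of [3]. It is a recursive partition of the nodes into *clusters*, with height $h=O(\log m)$ and single nodes as leaves.

For a non-leaf cluster $C$ and $v\in C$, let $w_C(v)$ count the edges at $v$ that leave the child of $C$ containing $v$. The demands $w_C(u)w_C(v)/w_C(C)$ can be routed fractionally inside $H[C]$ with congestion $O(\log^3m)$. Hence, for some $\alpha\le1$ with $1/\alpha=O(\log^3m)$,
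$$\delta_{H[C]}(U)\ge\alpha\min\{w_C(U),w_C(C\setminus U)\}\quad\text{for all }U\subseteq C.\tag{1}$$

We also use the cut-matching game [15] on an even number $p\le4m$ of points. In each of $\tau=O(\log^2m)$ rounds, a randomized polynomial-time player names a bisection and receives an arbitrary perfect matching across it. Let $W_j$ be the average of the identity and the permutation matrix of the $j$th matching. With at least constant probability, all entries of $W_1\cdots W_\tau$ lie in $[1/(2p),2/p]$. We replay each game until this holds.

Set
$$L=2h\tau,\qquad \varepsilon=\alpha/(10L),\qquad k=\lceil12\Lambda/\varepsilon\rceil .$$
Assign each edge independently to one of $L$ *lanes*, uniformly at random. Separately, sample each edge with probability $\varepsilon$, and create two *positions* at each end of every sampled edge.

Let $Q_C$ be the set of positions in $C$ whose edge leaves $C$. For a non-leaf cluster $C$, let $P_C$ be the disjoint union of the sets $Q_A$ over its children $A$. Then $Q_C\subseteq P_C$, and $|P_C|$ is even.

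**Lemma 3.2** *The following hold whp.*

*(a) $|Q_C|\ge\varepsilon\delta(C)/2$ for every cluster $C$.*

*(b) For every non-leaf cluster $C$, every lane and every bisection of $P_C$, some perfect matching across the bisection is realized by edge-disjoint paths of that lane inside $H[C]$.*

**Proof:** Part (a) follows from Lemma 2.1, since $3\Lambda/k\le\varepsilon/4$.

For (b), let $U$ be a nonempty proper subset of $C$, and put $e=\delta_{H[C]}(U)$. We have $k\le\delta(U)\le e+w_C(U)$, and likewise for $C\setminus U$. By (1), $k\le e(1+1/\alpha)$. So $H[C]$ is $(\alpha k/2)$-edge-connected.

In $H[C]$, the error term of Lemma 2.1 is therefore at most $\varepsilon e/(2\alpha)=0.05e/L$. It follows that each lane has at least $0.45e/L$ edges in this cut. Since $E[|P_C\cap U|]=2\varepsilon w_C(U)$, it also follows that
$$\min\{|P_C\cap U|,|P_C\setminus U|\}\le3\varepsilon e/\alpha+0.05e/L=0.35e/L.$$

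Give the positions on the two sides of the bisection supplies $+1$ and $-1$. The net supply of $U$ is at most the minimum above. Hence the lane carries an integral flow for these supplies, and we decompose it into paths. ■

In each non-leaf cluster $C$, play two games on $P_C$ in succession. This gives matrices $W_1,\dots,W_{2\tau}$. Answer round $j$ using a lane reserved for $j$ and the depth of $C$. The resulting paths are the *tunnels*. Clusters of equal depth are disjoint, so all tunnels are edge-disjoint.

### 3.3 Routing on the tunnels

Fix a destination $t$. The *target* of a non-leaf cluster $C$ is $R=Q_C$ if $t\notin C$. Otherwise it is $R=Q_A$, where $A$ is the child containing $t$. For $x\in P_C$ and $0\le j\le2\tau$, define
$$\psi_j(x)=\sum_{y\in R}(W_{j+1}\cdots W_{2\tau})(x,y).$$
The states of the chain are the sources not at $t$, with supplies $d(s,t)$, and the triples $(C,j,x)$ with $\psi_j(x)>0$. The transitions are as follows.

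1. A source at $v$ moves to $(C,0,x)$, where $C$ is the parent of $\{v\}$ and $x$ is uniform in $Q_{\{v\}}$.
2. State $(C,j-1,x)$ moves to $(C,j,y)$ with probability $W_j(x,y)\psi_j(y)/\psi_{j-1}(x)$. If $y\ne x$, the packet follows the tunnel from $x$ to $y$.
3. State $(C,2\tau,x)$ moves to $(C',0,x)$. Here $C'$ is the parent of $C$ if $t\notin C$, and is otherwise the child containing $t$. If $C'=\{t\}$, the state is final instead, and $x$ lies at $t$.

Inside a cluster, the packet thus takes a random walk conditioned to end in the target. The two games play the roles of the two phases of Valiant's routing [27]. The number of steps from a given state to the end is fixed, so the chain is layered, with $N=O(h\tau)$.

**Lemma 3.3** *For a $\lambda$-bounded demand, the fractional load of any state $(C,j,y)$, summed over all destinations, is at most $f^*=64\lambda/\varepsilon$.*

**Proof:** Put $p=|P_C|$. A packet that enters $C$ at $x$ visits $(C,j,y)$ with probability
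$$(W_1\cdots W_j)(x,y)\,\psi_j(y)/\psi_0(x).\tag{2}$$
For $j\le\tau$, all values of $\psi_j$ lie in $[|R|/(2p),2|R|/p]$, so (2) is at most $4(W_1\cdots W_j)(x,y)$. For $j\ge\tau$, the first factor is at most $2/p$, so (2) is at most $4\psi_j(y)/|R|$. In particular, the packet leaves $C$ at any given position with probability at most $4/|R|$.

A packet that visits $C$ enters through some set $Q_A$ and has some target $Q_{A'}$. Each of $A$ and $A'$ is $C$ or a child of $C$, and each separates the packet's source from its destination. The demand separated by a cluster $A$ is at most $\lambda\delta(A)\le2\lambda|Q_A|/\varepsilon$.

Each position of $P_C$ lies in at most two of these sets $Q_A$. The expected demand entering at one position is therefore at most $16\lambda/\varepsilon$. As the $W_i$ are doubly stochastic, the load for $j\le\tau$ is at most $64\lambda/\varepsilon$.

For $j\ge\tau$, each target contributes at most $8\lambda\psi_j(y)/\varepsilon$. The values $\psi_j(y)$ for the different targets sum to at most 2. ■

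**Proof of Theorem 1:** Round the chain of each destination independently, as in Section 3.1. This does not use the demand. An arc lies in at most one tunnel and is traversed only on leaving one particular state. It therefore determines the rest of the walk, and the routing is edge-confluent.

By Lemmas 3.1 and 3.3, the total load $X$ of a state satisfies $E[e^{\theta X}]\le e^{2\theta f^*}$. By Markov's inequality, whp every state $(C,j,y)$ has load $O(Nf^*\log m)=O(\lambda\log^{10}m)$. An edge carries at most the load of two states. ■

## 4 Simulating a highly connected network

In this section $G=(V,E)$ is a connected network with at least two nodes and at most $m$ edges. We assume that it has six *layers*. These are edge-disjoint spanning subgraphs $G_1,\dots,G_6$ such that
$$\delta_{G_i}(U)\ge\delta(U)/\beta\quad\text{for all }i\text{ and }U,\tag{3}$$
where $\beta=O(\log^2m)$ is an integer.

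A number $B=\mathrm{polylog}(m)$ is fixed in Section 4.2. A set $U$ is *light* if $\delta(U)\le B$ and $|U|\le|V|/2$. By a *partition* we mean a partition of $V$ into connected light sets and single nodes. A part that is not light is a *heavy* node, and has degree greater than $B$.

**Theorem 2** *Given six layers, one can find a partition in randomized polynomial time. Conditioned on this partition, there is a $\mathrm{polylog}(m)$-competitive edge-confluent scheme for demands whose destinations are all heavy.*

Section 4.1 chooses the partition. Section 4.2 constructs *hubs*, which are subgraphs that can imitate a node of large degree. Section 4.3 attaches all other nodes to hubs and heavy nodes. Section 4.4 joins these into a $k$-edge-connected network, and Section 4.5 applies Theorem 1 to it.

### 4.1 Choosing the partition

Edges between different parts are *crossing* edges. Each end of a crossing edge is a *mark*, and $\mu(U)$ is the number of marks at nodes of $U$.

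**Lemma 4.1** *Given a partition and a set $U$ that violates*
$$\delta(U)\ge\min\{B,\ \mu(U)/2,\ \mu(V\setminus U)/2\},\tag{4}$$
*one can find a partition with fewer marks in polynomial time.*

**Proof:** Passing to the complement if necessary, we may assume that $U$ is light and $\mu(U)>2\delta(U)$. For a part $P$, let $e_P$ count the edges between $P\cap U$ and $P\setminus U$. Then $\sum_Pe_P\le\delta(U)$.

Keep each part with $e_P>\mu(P\cap U)$, and replace every other part $P$ by $P\setminus U$. Let the removed nodes form a new part $U'$. Deleting a kept part from $U$ removes at least $e_P$ boundary edges and adds at most $\mu(P\cap U)$. Thus $\delta(U')\le\delta(U)$. Each replaced part has $\delta(P\setminus U)=\mu(P\setminus U)+e_P\le\delta(P)$. So all new parts are light or single nodes.

The number of marks changes by at most
$$\delta(U')+\sum_P\bigl(e_P-\mu(P\cap U)\bigr)\le2\delta(U)-\mu(U)<0.$$
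The sum may include the kept parts because their terms are positive. Finally, split every part into its components, which creates no marks. ■

We start from the partition into single nodes. The construction below applies (4) only to sets that it can compute. Whenever such a set violates (4), we improve the partition and restart. There are at most $m$ restarts, so we argue as if (4) always holds. We also assume that a heavy node exists, since otherwise there is nothing to route.

### 4.2 Finding a hub

Put $\eta=1/(32\beta^2)$, and let $\phi=\Theta(\eta/\log^2m)$ be sufficiently small. A subgraph is *well-linked* if it is connected and each of its cuts has at least $\phi$ times as many edges as there are marks on the side with fewer marks. The following tools are proved in Appendix B.

**Lemma 4.2** *There is $\ell=O(\phi^{-1}\log m)$ for which the following objects exist and can be found in polynomial time.*

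*(a) For any subgraph $J$ with node set $X$: a division of $X$ into sets that induce well-linked subgraphs of $J$, with at most $\eta\mu(X)$ edges of $J$ between the sets.*

*(b) In a well-linked subgraph with at least one mark: a path with at most $\ell$ crossing edges between any two nodes. Also, between any two disjoint sets of $a$ marks each: $\lceil\phi a/4\rceil$ edge-disjoint paths that start at distinct marks and have at most $a\ell$ crossing edges in total.*

*(c) In a tree with $2xy$ tokens on its nodes: $x$ edge-disjoint subtrees that hold disjoint sets of $y$ tokens each.*

*(d) In a simple graph of average degree at least $6s^2$: a $K_s$ minor.*

With $k$ from Theorem 1, set
$$r=4\beta k+2,\quad g=24r^2,\quad q=4r^4g^2,\quad a=\lceil4q/\phi\rceil,\quad B=ra.$$
These numbers are polylogarithmic in $m$ and do not depend on the partition.

**Definition 4.1** *A* hub *consists of $r$ edge-disjoint trees in $G_1\cup G_2$, any two of which share a node, and $r$ distinct marks, called* ports. *The $i$th port lies in the $i$th tree.*

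**Lemma 4.3** *There is $M=\mathrm{polylog}(m)$ such that the following holds. If $X$ contains no heavy node and $\mu(X)>8\beta^2\delta(X)$, then one can find a hub in $G[X]$ that meets at most $M$ parts.*

**Proof:** Apply Lemma 4.2(a) to $G_2[X]$, obtaining sets $Y$. Then apply it to each $G_1[Y]$, obtaining sets $Z$. By (3),
$$\sum_Y\delta(Y)\le\beta\bigl(\delta(X)+2\eta\mu(X)\bigr),\qquad \sum_Z\delta(Z)\le\beta\Bigl(\sum_Y\delta(Y)+2\eta\mu(X)\Bigr).$$
Hence $\sum_Z\delta(Z)\le\beta^2\delta(X)+4\beta^2\eta\mu(X)<\mu(X)/4$.

Fix a set $Z$ with $\delta(Z)<\mu(Z)/4$, and let $Y$ be the set containing it. A heavy node lies outside $Z$, so $\mu(V\setminus Z)>B$. Now (4) gives $\delta(Z)\ge B/2$, and so $\mu(Z)>2ra$.

Choose $2ra$ marks of $Z$, and connect them by a tree in $G_2[Y]$ with at most $2ra\ell$ crossing edges. In this tree, find edge-disjoint subtrees $A_1,\dots,A_r$ holding disjoint sets of $a$ chosen marks. For each $i<j$, Lemma 4.2(b) gives a family of $q$ edge-disjoint paths in $G_1[Z]$ from the marks of $A_i$ to those of $A_j$.

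*Case 1: for any two families, fewer than $q^2/r^4$ pairs of paths, one from each, share an edge.* Pick a uniformly random path from each family. There are fewer than $r^4/8$ pairs of families, so the chosen paths are edge-disjoint with probability at least $7/8$. Repeat until they are.

Add to $A_i$ the chosen paths to all $A_j$ with $j>i$, and take a spanning tree of the result. With one of the chosen marks of each $A_i$ as its port, these trees form a hub.

*Case 2: two families $\mathcal P,\mathcal Q$ have at least $q^2/r^4=4qg^2$ such pairs.* Take exactly this many pairs, and for each put a token on a node common to its two paths. Connect the tokens by a new tree in $G_2[Y]$ with at most $q^2\ell$ crossing edges. In it, find $2q$ edge-disjoint subtrees with $g^2$ tokens each.

Different tokens stand for different pairs. So each subtree meets at least $g$ paths of $\mathcal P$ or at least $g$ paths of $\mathcal Q$. By symmetry, assume that $q$ of the subtrees each meet at least $g$ paths of $\mathcal P$.

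These subtrees lie in $G_2$ and the paths of $\mathcal P$ lie in $G_1$, so all $2q$ objects are edge-disjoint. Their bipartite intersection graph has average degree at least $g=6(2r)^2$, and so has a $K_{2r}$ minor. Merge its branch sets in pairs. Each of the $r$ resulting sets spans an edge of the bipartite graph, and therefore contains a path of $\mathcal P$. For each set, take a spanning tree of the union of its objects, and use the starting mark of such a path as the port. This is a hub.

In both cases the hub is connected and has polylogarithmically many crossing edges. It therefore meets polylogarithmically many parts. ■

### 4.3 Attaching the nodes

Choose hubs greedily. At each step, look for a set $X$ as in Lemma 4.3 that avoids all parts met by earlier hubs. Such a set can be found, if it exists, by maximizing $\mu(X)-8\beta^2\delta(X)$ with a minimum cut computation. Stop when there is none.

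The hubs and the heavy nodes are the *terminals*. In each hub, reserve port 5 for layer $G_5$ and port 6 for layer $G_6$.

**Lemma 4.4** *There is $D=\mathrm{polylog}(m)$ such that, for $i\in\{5,6\}$, the non-heavy nodes can be divided into* $i$-cells *with the following properties.*

*(a) The cells are covered by edge-disjoint rooted trees in $G_i$, one per cell. Each tree either spans its cell and is rooted at port $i$ of a hub, or spans its cell together with one heavy node, which is the root. This terminal* owns *the cell.*

*(b) Each hub owns exactly one $i$-cell.*

*(c) Each cell $W$ has $\delta_{G_i}(W)\le D$, and hence $\delta(W)\le\beta D$.*

**Proof:** Let $U$ contain no heavy node and no port $i$. Call the union of the parts met by a hub its *region*. Regions are disjoint and connected, and have at most $MB$ marks each. No region lies inside $U$, so at most $\delta(U)$ regions meet $U$.

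Deleting them from $U$ leaves a set $X$ with $\delta(X)\le(1+MB)\delta(U)$. By the stopping rule,
$$\mu(U)\le8\beta^2\delta(X)+MB\,\delta(U)\le K\delta_{G_i}(U),\qquad K=17\beta^3MB.\tag{5}$$

In $G_i$, contract each component of $G_i[P]$ for each light part $P$. Give each contracted node a supply equal to its number of marks. This supply is positive, since $G_i$ is connected. Both the supply and the degree are at most $B$.

Declare the contracted nodes that contain a port $i$ to be sinks. Different hubs give different sinks, since they meet different parts. On each edge from a contracted node to a heavy node, replace the heavy end by a new sink of degree one. Then discard the heavy nodes.

By (5) and the max-flow min-cut theorem, all supplies can be sent to sinks with at most $K$ units on each edge. Every node, including every sink, then has load at most $B(K+1)$. Chen et al. [7] show that a flow to $\kappa$ sinks can be made node-confluent in polynomial time, with the largest node load growing by a factor of at most $1+\ln\kappa$.

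Let a cell consist of the nodes sent to one sink. It has at most $D=O(BK\log m)$ marks, and every edge of $G_i$ that leaves it is a crossing edge. ■

### 4.4 Joining the terminals

For a set $S$ of terminals, let $U(S)$ be the union of the heavy nodes in $S$ and the 5-cells owned by members of $S$.

**Lemma 4.5** *One can construct a $k$-edge-connected network $H$ on the terminals with the following properties.*

*(a) The edges of $H$ are represented by edge-disjoint paths in $G_3\cup G_4\cup G_5$, called* links. *Links end at heavy nodes or at ports. No port serves two links, and port 6 serves none.*

*(b) Whp, $\delta(U(S))\le\gamma\,\delta_H(S)$ for all $S$, where $\gamma=4\beta\Lambda D^3$.*

**Proof:** Assume that there are at least two terminals, as otherwise no links are needed. We build one set of links for connectivity and a second for large cuts.

For each hub, add to $G_3$ a new node that represents it, joined to its $4\beta k$ unreserved ports. We claim that any two terminals are then $k$-edge-connected. Suppose that a minimum cut between two of them has fewer than $k$ edges. Each side contains a heavy node or more than $4\beta k-k$ ports, and so has at least $2\beta k$ marks. By (4), the cut restricted to $V$ has at least $\beta k$ edges of $G$. By (3), it has at least $k$ edges of $G_3$, a contradiction.

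All nodes of odd degree lie in $V$. We can therefore make the graph Eulerian by adding a subset of a spanning tree of $G_4$. By a theorem of Lovász [18], the edges at any node of an Eulerian graph can be split off in pairs without lowering the edge-connectivity between any two other nodes. Do this at every non-terminal, and discard loops. We obtain a $k$-edge-connected graph on the terminals, whose edges give links as in (a). Let $T$ be a spanning tree of this graph.

Next, each 5-cell independently chooses at most one of the edges of $G_5$ that leave it, each with probability $1/D$. Regard a heavy node as its own owner. Select an edge of $G_5$ if its ends have different owners and it is chosen by the cell of each non-heavy end. Extend each selected edge along the cell trees to their roots, and add the result as a link. Each cell is used at most once, so (a) still holds.

Fix $S$. Among the edges of $G_5$ leaving $U(S)$, at least a $1/(2D)$ fraction can be taken so that no two touch the same cell. These edges are selected independently, each with probability at least $D^{-2}$. The number $Z_S$ of them that are selected has mean at least $\delta(U(S))/(2\beta D^3)$. By Lemma 2.1, whp all $S$ satisfy
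$$\frac{\delta(U(S))}{4\beta D^3}\le Z_S+\Lambda\delta_T(S)\le\Lambda\delta_H(S).\qquad■$$

### 4.5 Putting the simulation together

**Proof of Theorem 2:** Make each heavy node a source of $H$, and make each 6-cell a source placed at its owner. Apply Theorem 1 to $H$. These random choices, and those of Lemma 4.5, are made after the last restart.

*The routing.* A packet first follows the tree of its 6-cell to the root, unless it starts at a heavy node. It then follows the links of its source's walk in $H$. Suppose that it reaches a hub through port $i$ and must leave through port $j\ne i$. It moves in tree $i$ from port $i$ to a fixed node shared with tree $j$, and then in tree $j$ to port $j$. If $j=i$, it turns back at once.

Fix a destination. An arc of a cell tree determines the source in $H$, and an arc of a link determines an arc of $H$. An arc of tree $i$ that points away from port $i$ is used only by packets that arrived through that port. An arc that points toward port $i$ is used only by packets about to leave through it. So every arc in use determines a source or an arc of $H$, and with it the rest of the walk. The routing is edge-confluent.

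The same argument shows that each arc carries at most the total demand of one cell or the load of one edge of $H$.

*The congestion.* Let the demand be $\lambda$-bounded, with heavy destinations. No destination lies in a cell, so the total demand from a cell is at most $\lambda\beta D$.

Fix a set $S$ of terminals. For each 6-cell, consider its tree together with its owner. These subgraphs are connected and edge-disjoint, so at most $\delta(U(S))$ of them have nodes on both sides of $U(S)$. Each of them contains a node that lies in $U(S)$ exactly when the owner lies in $S$: either the heavy owner, or port 5 of the owning hub. Thus all but at most $\delta(U(S))$ cells lie entirely on their owner's side.

The demand separated by $S$ in $H$ is therefore at most
$$\lambda\delta(U(S))+\lambda\beta D\,\delta(U(S))\le2\lambda\beta D\gamma\,\delta_H(S).$$
So the demand in $H$ is $(2\lambda\beta D\gamma)$-bounded, and Theorem 1 completes the proof. ■

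## 5 Edge-confluent routing for general networks

**Theorem 3** *Let $G$ be a connected undirected network with $m$ edges of unit capacity.*

*(a) If $G$ is 30-edge-connected, it has a $\mathrm{polylog}(m)$-competitive edge-confluent scheme.*

*(b) In every case, $G$ has a $\mathrm{polylog}(m)$-competitive edge-confluent scheme with six tags.*

It remains to supply the layers and to serve the destinations inside light parts. The layers come from the next lemma, which is proved in Appendix A.

**Lemma 5.1** *In a 16-edge-connected graph with at most $m$ edges, six layers satisfying (3) can be found whp in polynomial time.*

**Proof of Theorem 3:** We begin with (a).

*Territories.* We define nested node sets, called *territories*. Each is a single node or induces a 16-edge-connected subgraph. The first territory is $V$.

To a territory $U$ with at least two nodes, apply Lemma 5.1 and Theorem 2 in $G[U]$. Then split each light part repeatedly along cuts of at most 15 edges in the induced subgraph. The final pieces are the territories at the next depth. If $P$ splits into $P_1$ and $P_2$, then in $G$
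$$\delta(P_1)\le\delta(P)-\delta(P_2)+30\le\delta(P).$$
Thus each level at least halves the size and adds at most $B$ to the boundary. The depth is at most $\log_2n$, and every territory has $\delta(U)\le B^*=B\log_2n$.

Each node $t$ is either heavy in some territory or ends as a territory by itself. Call that territory $U_t$.

*The routing.* By [22, 1], one can sample in polynomial time a spanning tree $T$ of $G$ with the following property. Let $c_T(e)$ be the number of edges of $G$ between the two components of $T-e$, with $c_T(e)=0$ for $e\notin T$. Then $E[c_T(e)]=O(\log^2m)$ for every edge $e$.

Draw such a tree $T_t$ independently for each $t$. Sources in $U_t$ use the routing of Theorem 2. A source outside $U_t$ follows $T_t$ toward $t$ until it first reaches a node $v\in U_t$, and continues on the walk of $v$. The tree arcs used have their tails outside $U_t$, so they are not arcs of $G[U_t]$. The routing is therefore edge-confluent.

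*The congestion.* Let the demand be $\lambda$-bounded. Imagine that the outside sources of every destination $t$ followed $T_t$ all the way to $t$. The expected total load on an edge $e$ would be at most $\lambda E[c_T(e)]$. Different destinations contribute independently, and each contributes at most $\lambda\delta(U_t)\le\lambda B^*$. By the Chernoff bound, whp all these loads are at most some $\lambda'=O(\lambda B^*\log^2m)$, which we take to be at least $\lambda B^*$. This bounds the load of the tree portions of the walks.

Now condition on the trees, and move each outside demand to the node where it enters $U_t$. The unused portions of the tree paths route the moved demands with congestion at most $\lambda'$. Hence the new demand is $(\lambda+\lambda')$-bounded in $G$.

Fix a territory $U$. Since $G[U]$ is connected, every nonempty proper subset $S$ of $U$ has
$$\delta(S)\le\delta_{G[U]}(S)+B^*\le(1+B^*)\delta_{G[U]}(S).$$
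So the new demand toward the heavy nodes of $U$ is $(\lambda+\lambda')(1+B^*)$-bounded in $G[U]$. By Theorem 2, whp it causes congestion $\lambda\cdot\mathrm{polylog}(m)$. Each edge lies in $O(\log n)$ territories, which proves (a).

For (b), replace each edge by six copies. In every connected induced subgraph, the copies form six layers. The same proof then applies, with the light parts themselves as the next territories. Merging the copies multiplies the congestion by at most six. ■

For the multi-sink problem of [8] in an undirected network of maximum degree $\Delta$, identify the sinks with one destination and apply part (b). The incoming edge can then be recorded in the tag. In the language of Scenario 1, signs in $6\Delta$ colors suffice, where each sign names the next corridor and the next color to follow.

## 6 Discussion

The main question left open is whether Theorem 3(a) holds in all connected undirected networks. We use connectivity to let routes cross, and to keep locally generated traffic out of the tunnels. Without it, a source of degree two may be forced to join a tunnel, and a long tunnel may collect many such sources.

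A second question concerns node-confluent routing without tags. The example in Section 2 has many nodes of large degree. We do not know whether a polylogarithmic ratio is possible for the multi-sink problem in undirected networks of bounded degree.

Finally, the exponent in Theorem 3 is far too large for practical use, and we have not tried to reduce it. We also give no bound on the lengths of the walks relative to shortest paths.

## A Proofs for sampling

**Proof of Lemma 2.1:** By the Chernoff bound, the inequality fails for a set $U$ with $\delta_T(U)=j$ with probability at most $2e^{-\Omega(\Lambda j)}$. A cut is determined by its edges in $T$, so there are at most $2m^j$ such sets. Summing over $j\ge1$ proves the first claim.

For the second, apply the first to each of at least $k/3$ edge-disjoint spanning trees. For every $U$, one of these trees has at most $3\delta_J(U)/k$ edges in the cut. ■

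**Proof of Lemma 5.1:** Take edge-disjoint spanning trees $T_0,\dots,T_7$. The unions of six edge-disjoint spanning trees inside $T_1\cup\dots\cup T_7$ are the bases of a matroid. Averaging the seven bases that omit one $T_i$ gives the constant vector $6/7$.

Swap rounding [6] turns a convex combination of bases into a random base with the same marginals. Both the indicators of membership and those of non-membership are negatively correlated. Write the resulting base as a union of trees $Y_1,\dots,Y_6$, and let $R$ consist of all other edges of the graph.

Every edge lies in $R$ with probability at least $1/7$, and $T_0\subseteq R$. By Lemma 2.1 with the tree $T_0$, whp all $U$ satisfy
$$(1+\Lambda)\delta_R(U)\ge\delta_R(U)+\Lambda\delta_{T_0}(U)\ge\delta(U)/14.$$

Now put $Y_i$ in $G_i$, and assign each edge of $R$ independently to a uniformly random layer. By Lemma 2.1 with the tree $Y_i$, whp $(1+\Lambda)\delta_{G_i}(U)\ge\delta_R(U)/12$ for all $U$. Thus (3) holds with $\beta=168(1+\Lambda)^2$. ■

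## B Proof of Lemma 4.2

**(a)** This is the well-linked decomposition of [5]. Split disconnected sets into their components. Also split a set whenever the algorithm of [16] finds a cut whose ratio of edges to marks, counted on the side with fewer marks, is at most $\eta/\log_2(2m)$. That algorithm approximates the least ratio within a factor $O(\log m)$, so the final sets are well-linked.

Charge each cut to the marks on the side with fewer marks. A mark is charged at most $\log_2(2m)$ times, so at most $\eta\mu(X)$ edges are cut.

**(b)** We build an integral flow with unit edge capacities by augmenting between unused marks of the two sets. Suppose that its value is $j<\phi a/4$. Let $U_i$ be the set of nodes reachable from unused marks of the first set by residual paths with at most $i$ crossing edges.

While $U_i$ has at most half of the subgraph's marks, its cut has $e\ge\phi\mu(U_i)\ge3\phi a/4>3j$ edges. The net flow out of $U_i$ is at most $j$, so at most $(e+j)/2\le2e/3$ of these edges carry flow outward. The others can be traversed outward in the residual graph. They must be crossing edges, and each adds a new mark to $U_{i+1}$. Hence $\mu(U_{i+1})\ge(1+\phi/3)\mu(U_i)$.

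After $O(\phi^{-1}\log m)$ steps, $U_i$ has more than half of the marks. The same holds for the backward search from the second set. The two searches meet, giving an augmenting path with at most $\ell$ crossing edges. There are at most $a$ augmentations, and the final flow lies in the union of their paths. Decomposing this flow proves the second claim.

For the first claim, note that every node reaches a mark without using a crossing edge, and take $a=1$.

**(c)** Root the tree, and take a deepest node $v$ whose subtree holds at least $y$ tokens. Collect tokens at $v$ and whole branches below $v$, one at a time, until at least $y$ tokens are collected. Each branch has fewer than $y$ tokens, so fewer than $2y$ are collected in all. These branches, together with $v$, form one subtree. Remove the collected tokens and branches, keep $v$, and repeat.

**(d)** The reduction is Mader's [19]. Put $b=3s^2$, and maintain a simple minor with at least $b$ times as many edges as nodes. Delete surplus edges and isolated nodes, and contract any edge that lies in fewer than $b$ triangles.

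At the end, every edge lies in at least $b$ triangles, and some node has degree at most $2b$. The neighborhood of this node has between $b+1$ and $2b$ nodes, each with at least $b$ neighbors inside it. Among any three of these nodes, two therefore have at least $b/3=s^2$ common neighbors.

So the pairs with fewer than $s^2$ common neighbors form a triangle-free graph on more than $s^2$ nodes. This graph has an independent set of size $s$, found either in a neighborhood or greedily. Join each pair in this set through a new common neighbor outside the set. The result is a subdivision of $K_s$. ■
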